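# Low-Noise Limits of Non-Stationary Kernelized Bandits: Analytic Continuation and a Golden-Ratio Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how far the regret guarantees for non-stationary kernelized bandits (KB) can be improved when the observation noise is small or absent. We give matching lower and upper bounds for every noise level, with horizon $T$ and variation budget $V$. For the squared exponential kernel on $[0,1]^d$, the noise-free minimax regret is
$$\sqrt{VT}\,\exp\Big(-\big(\tfrac14+o(1)\big)\sqrt{\ln(T/V)\,\ln\ln(T/V)}\Big).$$
A continuum of inputs is therefore easier than two arms, by more than any power of $\ln T$. For the Matérn kernel with smoothness $\nu$, we determine up to logarithmic factors which regret guarantees can hold simultaneously when $V$ is unknown. Without noise, a single algorithm is near-optimal for all budgets if and only if $\nu/d\le(\sqrt5-1)/2$. Above this threshold the loss is polynomial, and we find its exponent. The key to the lower bounds is a short hidden change of the reward. For the squared exponential kernel, the environment must conceal this change by spending part of its budget on artificial noise.

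## 1 Introduction

In the kernelized bandit (KB) problem (Srinivas et al., 2010), a learner sequentially queries an unknown reward function in a reproducing kernel Hilbert space (RKHS) and tries to keep its regret small. Many objectives come from simulators or precise instruments, so the noise-free case has received separate attention (Bull, 2011; Vakili, 2022). In stationary environments, removing the noise reduces the regret polynomially (Iwazaki and Takeno, 2025).

Non-stationary KB (Bogunovic et al., 2016) allows the reward function to drift. Iwazaki and Takeno (2024) settled this problem, up to logarithmic factors, for a fixed noise level $\rho>0$ and a known variation budget $V$. The optimal regret is $V^{1/3}T^{2/3}$ for the squared exponential (SE) kernel and $V^{\frac{\nu}{3\nu+d}}T^{\frac{2\nu+d}{3\nu+d}}$ for the Matérn kernel. Both rates are attained by their restarting phased elimination with random permutation (R-PERP).

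Their results leave two questions. First, how much can be gained from accurate observations? The constants in their lower bounds depend on $\rho$. Their upper bounds keep the same order at $\rho=0$, because the permutation adds a term to the confidence width that does not depend on $\rho$. Second, when can knowledge of $V$ be dispensed with? They identify this knowledge as the main limitation of their guarantees.

**Table 1.** Results at $\rho=0$. The regret columns assume $1\le V\le T^{\bar c}$ for a fixed $\bar c<1$. Here $L=\ln(T/V)$ and $\varphi=(\sqrt5-1)/2$. Powers of $\ln T$ are omitted. Each rate in the last two columns is both a lower and an upper bound.

| Kernel | R-PERP guarantee | Minimax regret | Price of unknown $V\in[0,T]$ |
|---|---|---|---|
| SE | $V^{\frac13}T^{\frac23}$ | $\sqrt{VT}\,e^{-(\frac14+o(1))\sqrt{L\ln L}}$ | not treated |
| Matérn, $\nu/d\ge1$ | $V^{\frac{\nu}{3\nu+d}}T^{\frac{2\nu+d}{3\nu+d}}$ | $\sqrt{VT}$ | $T^{\frac14}$ |
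| Matérn, $\varphi<\nu/d<1$ | as above | $V^{\frac{\nu}{\nu+d}}T^{\frac{d}{\nu+d}}$ | $T^{\frac{\nu^2+\nu d-d^2}{2d(\nu+d)}}$ |
| Matérn, $\nu/d\le\varphi$ | as above | $V^{\frac{\nu}{\nu+d}}T^{\frac{d}{\nu+d}}$ | $1$ |

We make three contributions.

- We determine the minimax regret for the SE kernel at every noise level, including the constant $1/4$ in the exponential (Theorems 1 and 8). The optimal algorithm monitors distant inputs by extrapolating from queries near its current maximizer.
- For the Matérn kernel, we prove a lower bound that links an algorithm's stationary regret to its regret at every other budget (Theorem 2). A one-parameter family of algorithms matches this bound at all budgets simultaneously (Theorem 5).
- We deduce the price of an unknown budget at every noise level (Corollary 6). It is polylogarithmic for all noise levels exactly when $\nu/d\le\varphi$. For example, the Matérn-$5/2$ kernel has this property exactly when $d\ge5$.

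**Limitations.** Our bounds concern expected regret, and the learner knows $T$, $\rho$ and the kernel. The SE result is asymptotic, and its $o(1)$ term decays slowly. The polynomial price of adaptation requires budgets below one to be among the candidates (Remark 1). We make no claim about computational efficiency.

### 1.1 Related Works

Zhou and Shroff (2021) and Deng et al. (2022) analyzed upper confidence bound algorithms for non-stationary KB. Hong et al. (2023) removed the knowledge of $V$, with a bound that is suboptimal for the Matérn kernel. Nguyen et al. (2025) gave an adaptive algorithm for Lipschitz rewards. The Matérn lower bound of Iwazaki and Takeno (2024) was obtained independently by Cai and Scarlett (2025). These rates concern a fixed noise level.

The closest low-noise results are for finitely many arms. Wei et al. (2016) showed that the regret is then of order $\rho^{2/3}V^{1/3}T^{2/3}+\sqrt{VT}$. Zhang (2026) extended this to budgets below one, determined the trade-off between stationary and non-stationary regret on a family with a single improvement, and deduced an $\Omega(T^{1/4})$ price of adaptation. That work leaves the general low-noise problem with unknown budget open. These lower bounds hide a change in a rarely explored time window, an idea that goes back to Garivier and Moulines (2011). Our Lemma 3 extends it to changes about which every query may reveal something. Noise has also been embedded in the reward function by Iwazaki (2026), for adversarial KB.

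Our algorithms combine several known ideas: phased elimination (Li and Scarlett, 2022), local polynomial approximation (Liu et al., 2021), barycentric spanners (Awerbuch and Kleinberg, 2004), and randomized tests at several scales (Auer et al., 2019; Wei and Luo, 2021). Lemma 7 is an elementary stable-extrapolation estimate of the kind studied by Demanet and Townsend (2019).

## 2 Preliminaries

**Problem Setting.** Let $\mathcal X=[0,1]^d$ and $T\ge2$. The environment fixes $f_1,\dots,f_T:\mathcal X\to\mathbb R$ in advance. At step $t$, a possibly randomized learner queries $x_t\in\mathcal X$ and observes $y_t=f_t(x_t)+\xi_t$. Its regret is
$$R_T=\sum_{t=1}^T\Big(\max_{\mathcal X}f_t-f_t(x_t)\Big).$$

**Assumption 1 (Noise).** The $\xi_t$ are independent of each other and of the learner's randomization. They satisfy $\mathbb E e^{\lambda\xi_t}\le e^{\lambda^2\rho^2/2}$ for all $\lambda\in\mathbb R$, where $\rho\in[0,1]$.

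**Assumption 2 (Reward functions).** The RKHS norms satisfy $\|f_t\|_k\le1$. The kernel $k$ is the SE or Matérn kernel, with length-scale $\ell$ and $k(x,x)=1$.

**Assumption 3 (Non-stationarity).** $\sum_{t=2}^T\|f_t-f_{t-1}\|_\infty\le V$, where $V\in[0,T]$.

This is the model of Iwazaki and Takeno (2024) with the norm bound scaled to one. Let $\mathcal R(\pi,V)$ be the supremum of $\mathbb E R_T$ for an algorithm $\pi$ under these assumptions. The *minimax regret* and the *price of an unknown budget* are
$$\mathcal R^*(V)=\inf_\pi\mathcal R(\pi,V),\qquad \mathcal P=\inf_\pi\sup_{0\le V\le T}\frac{\mathcal R(\pi,V)}{\mathcal R^*(V)}.$$
All our lower bounds use $\xi_t\sim\mathcal N(0,\rho^2)$.

Fix $\bar c\in(0,1)$. The letter $C$ and the constants hidden by $\lesssim$ depend only on $d,\ell,\nu,\bar c$. The symbols $\tilde O$ and $\tilde\Theta$ also hide powers of $\ln T$. Every $o(1)$ tends to zero as $T\to\infty$, uniformly in $\rho$ and $V$.

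**Kernels.** The RKHS on $\mathcal X$ consists of restrictions of functions in the RKHS on $\mathbb R^d$, normed by the smallest extension. We use two standard descriptions on $\mathbb R^d$.

- For the Matérn kernel, $\|f\|_k^2$ is equivalent to $\int|\mathcal Ff(\omega)|^2(1+\|\omega\|_2^2)^{\nu+d/2}\,d\omega$, where $\mathcal F$ is the Fourier transform (Wendland, 2005, Chapter 10).
- For the SE kernel, put $w(x)=\exp(-\|x\|_2^2/(2\ell^2))$. The functions $w(x)x^\beta/(\ell^{|\beta|}\sqrt{\beta!})$, over all multi-indices $\beta$, form an orthonormal basis (Steinwart et al., 2006). Functions in the unit ball are $1/\ell$-Lipschitz.

We write $w_0=e^{-d/(2\ell^2)}$, the minimum of $w$ on $[-1,1]^d$. For both kernels the unit ball is equicontinuous and bounded by one. We can therefore fix a finite set $\overline{\mathcal X}\subset\mathcal X$ with $\max_{\mathcal X}f-\max_{\overline{\mathcal X}}f\le1/T$ whenever $\|f\|_k\le1$. No bound below depends on its size.

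**Rates.** For the SE kernel and $1\le V\le T^{\bar c}$, define
$$\eta=\min\big\{\max\{\rho,V/T\},\,(V/T)^{1/4}\big\},\qquad L=\ln(1/\eta),\qquad s=\tfrac12\sqrt{L\ln L}.$$
Since $\frac{1-\bar c}{4}\ln T\le L\le\ln T$, we have $e^s=T^{o(1)}$ and $\ln T=e^{o(s)}$. For an integer $n=L/s+O(1)$, Stirling's formula gives
$$n=o(s),\qquad \sqrt{n!}=e^{(1+o(1))s}.\tag{1}$$

For the Matérn kernel, put $p=d/\nu$ and define
$$r_0(V)=\begin{cases}T^{1-1/p}+T(V/T)^{\frac1{p+1}},&p\ge1,\\ 1+\sqrt{VT}\,\min\{1,V\}^{\frac{1-p}2},&p<1,\end{cases}$$
$$r(V)=r_0(V)+T(\rho^2/T)^{\frac1{p+2}}+T(\rho^2V/T)^{\frac1{p+3}}.$$
For $A>0$, also define
$$D(V,A)=\sup_{0<\varepsilon\le\min\{1,V\}}\min\big\{\varepsilon T,\ \varepsilon^{2-p}T/A\big\},\qquad D(0,A)=0.$$

## 3 Lower Bounds for Every Noise Level

The first theorem applies even to algorithms that know $V$.

**Theorem 1 (Lower bound).** *Let $\rho\in[0,1]$.*

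- *For the SE kernel, $1\le V\le T^{\bar c}$ and sufficiently large $T$,*
$$\mathcal R^*(V)\gtrsim\rho^{2/3}V^{1/3}T^{2/3}+\sqrt{VT}\,e^{-(\frac14+o(1))\sqrt{L\ln L}}.$$
- *For the Matérn kernel and $0\le V\le T$, we have $\mathcal R^*(V)\gtrsim r(V)$.*

The second theorem restricts what one algorithm can achieve across budgets.

**Theorem 2 (Lower bound for unknown budget).** *Consider the Matérn kernel. Let $\pi$ be any algorithm and put $A=\mathcal R(\pi,0)$. Then, for every $V\in[0,T]$,*
$$\mathcal R(\pi,V)\gtrsim A+r(V)+D(V,A).$$

Appendix A contains the full proofs.

**Proof Sketch.** The terms involving $\rho$ as a factor, and the stationary terms, follow from the usual argument with independent blocks. The other terms come from a different obstacle: a learner that already knows the maximizer must keep paying to check that it has not moved.

Take functions $F_0,\dots,F_K$ with gaps $\Delta_i=\max F_i-F_i$, and i.i.d. zero-mean random functions $\zeta_t$, which we call *masks*. We say that $F_i$ is *in force* at step $t$ if $f_t=F_i+\zeta_t$. Let $\mathbb P_{i,x}$ be the law of $F_i(x)+\zeta_t(x)+\xi_t$.

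**Lemma 3 (Hidden changes).** *Suppose there are $\alpha>0$ and functions $u_i:\mathcal X\to[0,1]$ such that, for all $x$ and $1\le i\le K$,*
$$\mathrm{TV}(\mathbb P_{0,x},\mathbb P_{i,x})\le u_i(x),\qquad \Delta_i(x)\ge\alpha(1-u_i(x)),\qquad \Delta_0(x)\ge\alpha\sum_{j=1}^Ku_j(x).\tag{2}$$
*Put $W=\max_i\|F_i-F_0\|_\infty$, and fix any algorithm.*

*(a) For each integer $1\le G\le T$, there are a sequence $(F_{i_t})$ of variation at most $2GW$ and a realization of the masks for which $\mathbb ER_T\ge\frac{\alpha}{64}\min\{T,\sqrt{KGT}\}$.*

*(b) Suppose the masks are zero and $\mathbb ER_T\le A$ on the constant sequence $F_0$, where $A>0$. Then some sequence $(F_{i_t})$ of variation at most $2W$ has $\mathbb ER_T\ge\frac\alpha2\big\lfloor T/\lceil4A/(\alpha K)\rceil\big\rfloor$.*

For the Matérn kernel, the changes are about $\varepsilon^{-p}$ bumps of height $\varepsilon$ with disjoint supports, and no mask is needed.

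For the SE kernel, every change is analytic, so it cannot vanish on a neighborhood of the maximizer. We use a change of the form $\varepsilon w(x)x_1^n$, where $x_1$ here denotes the first coordinate. Its norm is bounded if $\varepsilon\lesssim1/(\ell^n\sqrt{n!})$. Queries that cost much less than $\varepsilon$ have $x_1\le\varepsilon$, and there the change is smaller than $\varepsilon^n$. Half of the budget buys a fresh mask of size about $V/T$ at every step. The mask or the noise hides the change if $\varepsilon^n\le\eta$. By (1), the two constraints meet at $\varepsilon=e^{-(1+o(1))s}$, and Lemma 3 gives regret of order $\sqrt{\varepsilon VT}$.

**Comparison with Existing Lower Bounds.** For fixed $\rho>0$, Theorem 1 recovers the exponents of Iwazaki and Takeno (2024). At $\rho=0$ and $V\ge1$, the minimax regret on any fixed finite set of at least two inputs is of order $\sqrt{VT}$ (Wei et al., 2016; Zhang, 2026). Our SE bound is smaller than this, and Section 5 shows that it is attained.

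## 4 Phased Elimination with Random Audits

**Algorithm Construction.** Algorithm 1 keeps the results of all elimination phases, which we call *levels*. It occasionally repeats an old measurement. If the value has changed, it discards that level and all finer ones, and audits them more often afterwards. Each level uses the following interpolation scheme.

**Lemma 4 (Nodes).** *Let $\mathcal W\subset\mathcal X$ be finite and nonempty, and let $1/(2T)\le\varepsilon\le1$. There are a nonempty set $Z\subset\mathcal W$ with $|Z|\le N(\varepsilon)$ and weights $\lambda_z(x)$ such that, for all $x\in\mathcal W$ and $\|f\|_k\le1$,*
$$\sum_{z\in Z}|\lambda_z(x)|\le\Lambda,\qquad\Big|f(x)-\sum_{z\in Z}\lambda_z(x)f(z)\Big|\le\varepsilon.$$
*Here $\Lambda\ge1$. For the Matérn kernel, $N(\varepsilon)\lesssim\varepsilon^{-p}$ and $\Lambda\lesssim1$. For the SE kernel, both are $\tilde O(1)$.*

Let $J=\lceil\log_2T\rceil$ and $\varepsilon_j=2^{-j}$. For $1\le j\le J$, put
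$$m_j=1+\lceil6\rho^2\varepsilon_j^{-2}\ln T\rceil,\qquad n_j=m_jN(\varepsilon_j),\qquad q_j(a)=\min\Big\{1,\ \frac{A}{\varepsilon_jT}+\sqrt{\frac{a\,n_j}{T}}\Big\}.$$
Level $j$ *owns* the steps $t\equiv j\pmod J$. It divides time into consecutive *frames* of $Jm_j$ steps, so it owns $m_j$ steps in each frame. Whenever the candidate set $\mathcal X_{j-1}$ is defined, the nodes $Z_j$ and their weights are given by Lemma 4 for $(\mathcal X_{j-1},\varepsilon_j)$.

> **Algorithm 1: Phased elimination with random audits**
>
> **Input:** a parameter $A$ and a finite set $\mathcal X_0$.
>
> Set $h=0$, the number of complete levels, and set all counters $a_j=0$. At each step $t$:
>
> 1. Every level $j$ whose frame starts at $t$ chooses a task.
>    - If $j=h+1$, it will *measure* a node of $Z_j$ that has no stored value.
>    - If $j\le h$, then with probability $q_j(a_j)$ it will *audit* a uniformly random node of $Z_j$.
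>    - In all other cases it has no task.
> 2. If the level that owns $t$ has a task, query its node. Otherwise query any point of $\mathcal X_h$.
> 3. Take, in increasing order, each level $j$ whose frame ends at $t$ and which still has a task. Let $z$ be its node and $\bar y$ the mean of its $m_j$ observations. End the task as follows.
>    - *Measurement.* Store $Y_j(z)=\bar y$. If all of $Z_j$ now has stored values, set $\hat f_j=\sum_z\lambda_zY_j(z)$, set $h=j$, and set
>    $$\mathcal X_j=\Big\{x\in\mathcal X_{j-1}:\hat f_j(x)\ge\max_{\mathcal X_{j-1}}\hat f_j-12\Lambda\varepsilon_j\Big\}.$$
>    - *Audit.* If $|\bar y-Y_j(z)|>3\varepsilon_j$, raise an *alarm*: set $h=j-1$ and, for every $i\ge j$, erase $Y_i$, cancel the task of level $i$, and increase $a_i$ by one.

### 4.1 Regret Analysis

Let $\pi_A$ denote Algorithm 1 with $\mathcal X_0=\overline{\mathcal X}$. It does not use $V$.

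**Theorem 5 (Regret upper bound for the Matérn kernel).** *For every $\rho\in[0,1]$, $A\ge r(0)$ and $V\in[0,T]$,*
$$\mathcal R(\pi_A,V)\lesssim(\ln T)^3\big(A+r(V)+D(V,A)\big).$$

Given any algorithm $\pi$, take $A=\max\{r(0),\mathcal R(\pi,0)\}$. Theorems 2 and 5 show that $\pi_A$ is as good as $\pi$ at every budget simultaneously, up to a factor $O(\ln^3T)$.

**Proof Sketch.** Call a level *stale* if one of its stored values is no longer accurate. If the first $j$ levels are not stale, every point of $\mathcal X_j$ is $O(\varepsilon_j)$-optimal, whatever happened earlier. A stale level survives for about $n_j/q_j$ steps, and each alarm at level $j$ certifies variation $\varepsilon_j$. Waiting for the first alarm costs $D(V,A)$. After that, the square-root term in $q_j$ balances the cost of audits against the cost of delay. The details are in Appendix B.

### 4.2 The Price of an Unknown Budget

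**Corollary 6.** *For the Matérn kernel and every $\rho\in[0,1]$, we have $\mathcal R^*(V)=\tilde\Theta(r(V))$ and*
$$\mathcal P=\tilde\Theta\Bigg(1+\sqrt{\frac{T}{r(0)\,r(1)}}\Bigg).$$
*In particular, at $\rho=0$,*
$$\mathcal P=\begin{cases}\tilde\Theta(1),&\nu/d\le\frac{\sqrt5-1}2,\\[2pt] \tilde\Theta\Big(T^{\frac{\nu^2+\nu d-d^2}{2d(\nu+d)}}\Big),&\frac{\sqrt5-1}2<\nu/d<1,\\[2pt] \tilde\Theta(T^{1/4}),&\nu/d\ge1.\end{cases}$$

The threshold has a short explanation. Let $\rho=0$ and $\nu\le d$. An algorithm with the optimal stationary regret $T^{1-\nu/d}$ can revisit a clearly bad region only once every $T^{\nu/d}$ steps. The optimal regret at $V=1$ is $T^{d/(\nu+d)}$. The delay is affordable exactly when $\nu/d\le d/(\nu+d)$.

For fixed $\rho>0$ we have $r(0)\gtrsim_\rho\sqrt T$, so the price is polylogarithmic. The formula also locates the transition between these regimes. For instance, if $\nu=d$ and $\rho=T^{-\gamma}$, the price is polynomial exactly when $\gamma>5/14$.

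**Remark 1.** The choice $A=r(1)$ is near-optimal for all $V\ge1$ and every $\nu$. This follows from (9) in Appendix B and $r(1)\ge\sqrt T$.

## 5 Restarting with Local Probes for the SE Kernel

**Algorithm Construction.** An ordinary restart costs constant regret, because the learner must look at bad regions again. Algorithm 2 instead learns about those regions from queries near a good point.

For $\bar x\in\mathcal X$, $0<\theta\le1/2$ and $n\ge1$, let $\mathcal S(\bar x)$ be the regular grid of $(n+1)^d$ points on an axis-parallel cube of side $\theta$. The cube has a corner at $\bar x$ and is oriented to lie inside $\mathcal X$.

**Lemma 7 (Extrapolation).** *For the SE kernel, there is a constant $C_1\ge1$ such that every $g$ with $\|g\|_k\le2$ satisfies*
$$\|g\|_\infty\le C_1^n\Big(\theta^{-n}\max_{\mathcal S(\bar x)}|g|+\frac1{\sqrt{n!}}\Big).$$

For $\rho\le(V/T)^{1/4}$, we choose
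$$\theta=e^{-s},\qquad n=\lfloor L/s\rfloor-2,\qquad\delta=\eta/\theta,\qquad\Gamma=C_1^n\big(8\theta+1/\sqrt{n!}\big),$$
$$H=\Big\lceil\max\big\{\sqrt{\theta T/V},\,(\rho T/V)^{2/3}\big\}\Big\rceil.$$
Let $\mathrm{PE}(\mathcal X_0)$ denote a fresh run of Algorithm 1 with all $q_j=0$. Its clock starts at one, and its other parameters are still defined from $T$.

> **Algorithm 2: Restarting phased elimination with local probes**
>
> Draw the length of the first interval uniformly from $\{H+1,\dots,2H\}$, and run $\mathrm{PE}(\overline{\mathcal X})$ on it. Divide the remaining time into intervals of length $H$, stopping at step $T$. In each interval:
>
> 1. Draw $\bar x$ uniformly from the queries that PE made in the previous interval. Put $\mathcal S=\mathcal S(\bar x)$.
> 2. *Probe.* Query each $z\in\mathcal S$ once and store the observation as $Y(z)$. Then make $\lceil2|\mathcal S|\ln T\rceil$ repeat queries, drawn independently and uniformly from $\mathcal S$. The probe *passes* if each repeat observation is within $3\delta$ of its stored value.
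> 3. If the probe passes and some $\hat f$ with $\|\hat f\|_k\le1$ has $\max_{\mathcal S}|\hat f-Y|\le4\delta$, set
> $$\mathcal X_0=\Big\{x\in\overline{\mathcal X}:\hat f(x)\ge\max_{\overline{\mathcal X}}\hat f-2\Gamma\Big\}.$$
> Otherwise set $\mathcal X_0=\overline{\mathcal X}$.
> 4. Run $\mathrm{PE}(\mathcal X_0)$ for the rest of the interval.

**Theorem 8 (Regret upper bound for the SE kernel).** *For $\rho\in[0,1]$, $1\le V\le T^{\bar c}$ and sufficiently large $T$,*
$$\mathcal R^*(V)\le\tilde O\big(\rho^{2/3}V^{1/3}T^{2/3}\big)+\sqrt{VT}\,e^{-(\frac14+o(1))\sqrt{L\ln L}}.$$
*Algorithm 2 attains this bound if $\rho\le(V/T)^{1/4}$. Otherwise it suffices to restart $\mathrm{PE}(\overline{\mathcal X})$ periodically.*

**Proof Sketch.** Extrapolation greatly amplifies any drift that occurs during a probe, and we control this in two ways. The random first interval prevents the environment from concentrating its variation on the probes. The repeat queries certify that the stored values approximate a single $f_t$. Lemma 7 then determines this $f_t$ on all of $\mathcal X$ to accuracy $\Gamma=e^{-(1+o(1))s}$. A restart thus costs $\tilde O(\Gamma)$ on average, and the total regret is $\tilde O(1+\Gamma T/H+\rho T/\sqrt H+VH)$. Appendix C gives the full proof.

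## 6 Conclusion

We determined how much the guarantees for non-stationary KB can improve as the noise vanishes. For the SE kernel, analyticity lowers the regret below the two-armed rate, and the environment's ability to imitate noise fixes the size of the gain. For the Matérn kernel, the improved rates are all attainable without knowing the budget precisely up to the golden-ratio threshold.

Two questions remain: whether the noise level can also be unknown, and what the exact logarithmic price is at $\nu/d=(\sqrt5-1)/2$.

## Appendix A: Proofs of Section 3

### A.1 Proof of Lemma 3

The mask $\zeta_t$ has mean zero and is independent of $x_t$. Hence the expected regret at a step where $F_i$ is in force is at least $\mathbb E\Delta_i(x_t)$. It suffices to bound the sum of these gaps for a random sequence, since some realization of the indices and masks attains the average.

Consider $M$ consecutive windows of $H$ steps each. Let $\mathbb E_0$ refer to the run with $F_0$ in force throughout, and let $R_0$ be its expected sum of gaps. Let $R_1$ be the corresponding quantity when a uniformly random $F_i$, $1\le i\le K$, replaces $F_0$ in one uniformly random window $I$.

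For fixed $(I,i)$, put $e_{I,i}=\mathbb E_0\sum_{t\in I}u_i(x_t)$. By the third condition in (2), the average of $e_{I,i}$ over $(I,i)$ is at most $R_0/(\alpha KM)$.

Couple the two runs so that they share the learner's randomization and agree before $I$. Inside $I$, couple the observations maximally for as long as the histories agree. By the first condition in (2), the runs separate during $I$ with probability at most $e_{I,i}$. For $t\in I$, the changed run therefore satisfies
$$\mathbb E_{I,i}\,u_i(x_t)\le\mathbb E_0u_i(x_t)+e_{I,i}\le2e_{I,i}.$$
By the second condition, its expected sum of gaps is at least $\alpha H(1-2e_{I,i})$. Averaging gives
$$R_0\le\alpha KM/4\quad\Longrightarrow\quad R_1\ge\alpha H/2.\tag{3}$$

For (b), apply (3) with $M=\lceil4A/(\alpha K)\rceil$ and $H=\lfloor T/M\rfloor$. There is nothing to prove if $H=0$.

For (a), put $S=\lfloor T/G\rfloor$, $H=\lfloor\min\{S,\sqrt{KS}\}\rfloor$ and $M=\lfloor S/H\rfloor$. Then $KM\ge KS/(2H)\ge H/2$, so (3) implies $(R_0+R_1)/2\ge\alpha H/16$.

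Take $G$ segments of length $S$. In each segment, independently insert a random changed window with probability $1/2$. Keep $F_0$ in force at all other steps. The variation of $(F_{i_t})$ is at most $2GW$. Conditionally on the past, the learner is some algorithm on the current segment, so each segment contributes at least $\alpha H/16$. Finally, $GH\ge\frac14\min\{T,\sqrt{KGT}\}$. ∎

### A.2 Proof of Theorem 1

**Lower bound for the SE kernel.** In this part, $x_1$ denotes the first coordinate of $x$. Put
$$n=\lceil L/s\rceil,\qquad\varepsilon=\min\Big\{e^{-s},\frac1{8\ell^n\sqrt{n!}}\Big\},\qquad b=\frac1{4(1+\ell+\sqrt2\ell^2)}.$$
Then $\varepsilon^n\le\eta$, and $\varepsilon=e^{-(1+o(1))s}$ by (1). For large $T$ we have $n\ge2$ and $\varepsilon\max\{1,\ell\}\le1/4$. Define
$$F_0(x)=-w(x)\big[bx_1(1-x_1)+\varepsilon x_1\big],\qquad F_1(x)=F_0(x)+2\varepsilon w(x)x_1^n,\qquad\zeta_t=U_tw,$$
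where the $U_t$ are i.i.d. uniform on $[-V/(4T),V/(4T)]$. The orthonormal basis gives $\|F_0\|_k\le1/2$, $\|F_1-F_0\|_k\le1/4$ and $\|\zeta_t\|_k\le1/4$. Thus Assumption 2 holds.

We check (2) with $K=1$, $u(x)=\min\{1,x_1/\varepsilon\}$ and $\alpha=w_0b\varepsilon/2$. The first two conditions are trivial when $x_1\ge\varepsilon$.

- *First condition.* For $x_1<\varepsilon$, we have $0\le F_1(x)-F_0(x)\le2\varepsilon\eta w(x)u(x)$. Recall that $\eta\le\max\{\rho,V/T\}$. The mask at $x$ is uniform on an interval of length $w(x)V/(2T)$, so if $\eta\le V/T$ the total variation distance is at most $4\varepsilon u(x)$. If $\eta\le\rho$, Pinsker's inequality for the Gaussian noise bounds it by $\varepsilon u(x)$. In each case, adding the other independent variable cannot increase the distance.
- *Second condition.* For $x_1<\varepsilon$, we have $2x_1^n\le x_1$, so $F_1(x)\le0$. Also $F_1(1,0,\dots,0)\ge w_0\varepsilon$. Hence $\Delta_1(x)\ge\alpha$.
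- *Third condition.* We have $\Delta_0=-F_0$. This is at least $w_0bx_1/2\ge\alpha u(x)$ if $x_1\le1/2$, and at least $w_0\varepsilon/2\ge\alpha$ otherwise.

Take $G=\lfloor V/(8\varepsilon)\rfloor$, which lies in $[1,T]$ for large $T$. Since $W\le2\varepsilon$, the switches use variation at most $V/2$. Every realization of the masks uses at most $V/2$. Lemma 3(a) now gives
$$\mathcal R^*(V)\gtrsim\varepsilon\sqrt{GT}\gtrsim\sqrt{\varepsilon VT}=\sqrt{VT}\,e^{-(\frac14+o(1))\sqrt{L\ln L}}.$$

It remains to obtain the term $\rho^{2/3}V^{1/3}T^{2/3}$. If $\rho<V/T$, this term is at most $V$, which is smaller than the bound just proved. Otherwise we use the block argument of Besbes et al. (2014). Redefine
$$\varepsilon=(\rho^2V/T)^{1/3}\le\rho,\qquad H=\min\{T,\lceil T\varepsilon/V\rceil\}\le2\rho^2/\varepsilon^2,\qquad g(x)=b\varepsilon w(x)(x_1-\tfrac12).$$
On each block of $H$ steps, use $g$ or $-g$ according to an independent fair sign. We have $\|g\|_k\le1$ and $\|g\|_\infty\le\varepsilon/8$, so the variation is at most $V$.

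Within a block, the two laws have Kullback–Leibler divergence at most $1/16$, hence total variation distance at most $1/2$. At every point, the gaps under $g$ and $-g$ sum to $\max g-\min g\ge bw_0\varepsilon$. Each step therefore has average regret at least $bw_0\varepsilon/4$. The total is $\gtrsim\varepsilon T=\rho^{2/3}V^{1/3}T^{2/3}$.

**Lower bound for the Matérn kernel.** We use the standard bumps (Bull, 2011; Scarlett et al., 2017). Fix a smooth $\psi$ with compact support in $(-\frac12,\frac12)^d$ and $0\le\psi\le1=\psi(0)$. The Fourier description gives $\|\psi(\cdot/\sigma)\|_k\lesssim\sigma^{-\nu}$ for $\sigma\le1$.

Given $0<\varepsilon\le1$, let $1/\sigma=\lceil9\varepsilon^{-1/\nu}\rceil$. Partition $\mathcal X$ into cubes $Q_0,\dots,Q_K$ of side $\sigma$ with centers $z_i$. Then $K\ge8\varepsilon^{-p}$. For a sufficiently small constant $c_0\le1/4$, the functions $g_i=c_0\varepsilon\psi((\cdot-z_i)/\sigma)$ satisfy $\|g_i\|_k\le1/3$.

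*Independent blocks.* Suppose a uniformly random $g_i$, $1\le i\le K$, is the reward function for $H$ steps, where
$$H\le2\varepsilon^{-p}\max\{1,\rho^2/\varepsilon^2\}.\tag{4}$$
We claim that the expected regret is at least $c_0\varepsilon H/2$. Following Auer et al. (2002), let $e_i$ be the expected number of queries in $Q_i$ under the zero function, so that $\sum_ie_i\le H$. The total variation distance between the runs under $0$ and $g_i$ is at most $e_i$, by coupling. If $\rho>0$, it is also at most $\varepsilon\sqrt{e_i}/(2\rho)$, by Pinsker's inequality. By (4) and Jensen's inequality, its average over $i$ is at most $1/4$. The expected number of queries in the correct cube is thus at most $H/K+H/4\le H/2$, which proves the claim.

We apply the claim three times.

- With $\varepsilon=H=1$, keeping the same function afterwards, we get $\mathcal R^*(0)\gtrsim1$.
- With $H=T$ and $\varepsilon=\max\{T^{-1/p},(\rho^2/T)^{1/(p+2)}\}$, we get $\mathcal R^*(0)\gtrsim\varepsilon T$. Together these give $\mathcal R^*(V)\ge\mathcal R^*(0)\gtrsim r(0)$.
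- If $\rho V>0$, take $\varepsilon=(\rho^2V/T)^{1/(p+3)}$ and $H=\min\{T,\lceil T\varepsilon/V\rceil\}$. Then $H\le1+\rho^2\varepsilon^{-p-2}$, so (4) holds. Drawing a new bump every $H$ steps uses variation at most $V$, and complete blocks cover at least $T/2$ steps. Hence $\mathcal R^*(V)\gtrsim T(\rho^2V/T)^{1/(p+3)}$.

*Hidden changes.* For $\varepsilon\le\min\{1,V\}$, take $F_0=g_0$, $F_i=g_0+2g_i$ and zero masks. Then (2) holds with $u_i=\mathbf 1_{Q_i}$ and $\alpha=c_0\varepsilon$, and $W\le\varepsilon/2$. Lemma 3(a) with $G=\min\{T,\lfloor V/\varepsilon\rfloor\}$ gives
$$\mathcal R^*(V)\gtrsim\min\big\{\varepsilon T,\sqrt{VT\varepsilon^{1-p}}\big\}.$$
Suppose $V\ge T^{-1/p}$. Choose $\varepsilon=(V/T)^{1/(p+1)}$ if $p\ge1$, and $\varepsilon=\min\{1,V\}$ if $p<1$. Both choices are admissible, and the minimum equals the second term of $r_0(V)$. If $V<T^{-1/p}$, that term is at most $r_0(0)$. All terms of $r(V)$ are now covered. ∎

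### A.3 Proof of Theorem 2

We have $\mathcal R(\pi,V)\ge A$ by monotonicity, and $\mathcal R(\pi,V)\gtrsim r(V)\ge1$ by Theorem 1. For $\varepsilon\le\min\{1,V\}$, apply Lemma 3(b) to the last family in A.2. The variation is at most $2W\le V$, so
$$\mathcal R(\pi,V)+1\ge\frac\alpha2\cdot\frac{T}{1+4A/(\alpha K)}\gtrsim\min\{\varepsilon T,\varepsilon^{2-p}T/A\}.$$
The additive one is absorbed because $\mathcal R(\pi,V)\gtrsim1$. Taking the supremum over $\varepsilon$ completes the proof. ∎

## Appendix B: Proofs of Section 4

### B.1 Proof of Lemma 4

Let $\mathcal Q$ be a space of functions of dimension $M$ that contains a nowhere vanishing function. Let $\phi$ be the vector formed by a basis of its restrictions to a finite set. Choose points $z_i$ of this set that maximize $|\det[\phi(z_i)]|$. By Cramer's rule, $\phi(x)=\sum_i\lambda_i(x)\phi(z_i)$ on the set, with $|\lambda_i(x)|\le1$. These weights use at most $M$ nodes and reproduce $\mathcal Q$. If $f$ is uniformly within $e$ of a member of $\mathcal Q$, its interpolation error is therefore at most $(1+M)e$.

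**For the Matérn kernel.** Let $\mathcal Q$ be the polynomials of degree at most $m=\lfloor\nu\rfloor$, and consider a cube of side $\sigma\le1$. Split the Fourier integral of a minimal extension of $f$ at $\|\omega\|_2=1/\sigma$. By Cauchy–Schwarz, the high-frequency part is uniformly at most
$$C\Big(\int_{\|\omega\|_2>1/\sigma}\|\omega\|_2^{-2\nu-d}\,d\omega\Big)^{1/2}\lesssim\sigma^\nu.$$
On the cube, the low-frequency part differs from its Taylor polynomial of degree $m$ by at most
$$C\sigma^{m+1}\Big(\int_{\|\omega\|_2\le1/\sigma}\|\omega\|_2^{2m+2-2\nu-d}\,d\omega\Big)^{1/2}\lesssim\sigma^\nu.$$
Partition $\mathcal X$ into $O(\varepsilon^{-p})$ cubes, small enough that the interpolation error is at most $\varepsilon$. Apply the construction to the part of $\mathcal W$ in each cube. Each $x$ uses only the nodes of its own cube, so we can take $\Lambda=M$.

**For the SE kernel.** Write $g=w\Phi$ for $\|g\|_k\le2$, and let $\Phi_n$ be the part of the power series of $\Phi$ of total degree at most $n$. Cauchy–Schwarz in the orthonormal basis gives, for $n\ge1$ and $\|x\|_\infty\le1$,
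$$|\Phi(x)-\Phi_n(x)|\le2\Big(\sum_{j>n}\frac{(\|x\|_2/\ell)^{2j}}{j!}\Big)^{1/2}\le\frac{C^n\|x\|_\infty^{n+1}}{\sqrt{n!}}.\tag{5}$$
Take $\mathcal Q=\{wq:\deg q\le n\}$, so that $M\le(n+1)^d$. Some $n=O(\ln T)$ satisfies $(1+M)C^n/\sqrt{n!}\le1/(2T)$. We can then take $N(\varepsilon)=\Lambda=M$. ∎

### B.2 Proof of Theorem 5

Let $\mathcal E$ be the event that
$$\Big|\frac1{m_j}\sum_{i=0}^{m_j-1}\xi_{t+iJ}\Big|\le\varepsilon_j$$
for all $j\le J$ and all $t$ for which the indices are at most $T$. Each inequality fails with probability at most $2T^{-3}$. Hence $\mathbb P(\mathcal E^c)\le2/T$, and $\mathcal E^c$ contributes at most $4$ to the expected regret. From now on we fix a noise sequence in $\mathcal E$. Only the learner's randomization remains.

**Step 1: charging steps to levels.** A complete level $j$ is *stale* at step $t$ if $|f_t(z)-Y_j(z)|>5\varepsilon_j$ for some $z\in Z_j$. This difference is at most $V+\varepsilon_j$, so only levels with $\varepsilon_j<V$ can be stale.

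If level $j$ is not stale, Lemma 4 gives $|\hat f_j-f_t|\le6\Lambda\varepsilon_j$ on $\mathcal X_{j-1}$. Suppose that levels $1,\dots,j$ are complete and not stale. By induction, $\mathcal X_j$ contains a maximizer of $f_t$ over $\mathcal X_0$, and
$$\max_{\mathcal X_0}f_t-f_t(x)\le24\Lambda\varepsilon_j\qquad\text{for all }x\in\mathcal X_j.\tag{6}$$
This also holds for $j=0$.

Charge step $t$ to the smallest $j$ for which at least one of the following holds:

1. $j=h+1$;
2. the query at step $t$ belongs to an audit of level $j$;
3. level $j$ is stale.

Then $x_t\in\mathcal X_{j-1}$, and all levels below $j$ are complete and not stale. By (6), the regret relative to $\mathcal X_0$ is at most $48\Lambda\varepsilon_j$. Let $\tau_j$ be the number of steps charged to $j$. Since $\varepsilon_{J+1}\le1/T$,
$$\mathbb ER_T\lesssim1+\sum_{j=1}^J\varepsilon_j\,\mathbb E\tau_j.\tag{7}$$

**Step 2: counting alarms.** An alarm at level $i$ shows that the averages of $f_t(z)$ over the measurement and over the audit differ by more than $\varepsilon_i$. Both took place after the previous alarm at level $i$. Successive alarms at this level therefore certify variation greater than $\varepsilon_i$ on disjoint time intervals.

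The counter $a_j$ is the number of alarms at levels $i\le j$. Summing over these levels shows that, at all times,
$$a_j\le K_j:=\lfloor2V/\varepsilon_j\rfloor\,\mathbf 1\{\varepsilon_j<V\}.$$

**Step 3: measurements and audits.** A maximal period with $h+1=j$ lasts at most $Jm_j(N(\varepsilon_j)+1)\le2Jn_j$ steps. The counter $a_j$ increases between the starts of any two such periods. The first condition of Step 1 thus holds on at most $2Jn_j(K_j+1)$ steps.

The expected number of audit queries at level $j$ is at most
$$Tq_j(K_j)\le A/\varepsilon_j+\sqrt{K_jn_jT}.$$

**Step 4: stale steps.** Suppose $\varepsilon_j<V$. Call a frame of level $j$ *exposed* if it ends by step $T$, level $j$ is complete at its start, and an uninterrupted audit of some node in this frame would raise an alarm. The rewards and the noise are fixed, so this property is determined before the frame's task is drawn.

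Suppose an exposed frame starts with $a_j=a$. With conditional probability at least $q_j(a)/N(\varepsilon_j)$, such a node is selected. The counter $a_j$ then increases within the frame, either through this audit or through a coarser alarm that cancels it. This can happen only once for each $a$. Hence the expected number of exposed frames that start with $a_j=a$ is at most $N(\varepsilon_j)/q_j(a)$.

Now consider a frame containing a step at which level $j$ is stale. A level is completed only at the end of one of its own frames, so the same stored values were present at the start of this frame. If the frame ends by step $T$ and has variation at most $\varepsilon_j$, an audit of the offending node would give
$$|\bar y-Y_j(z)|>5\varepsilon_j-\varepsilon_j-\varepsilon_j=3\varepsilon_j.$$
The frame is then exposed. At most $1+V/\varepsilon_j$ frames violate one of these two conditions.

We have $1/q_j(0)\le1+\varepsilon_jT/A$, and $1/q_j(a)\le1+\sqrt{T/(an_j)}$ for $a\ge1$. The expected number of stale steps is therefore at most
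$$Jm_j\Big(1+\frac V{\varepsilon_j}+\sum_{a=0}^{K_j}\frac{N(\varepsilon_j)}{q_j(a)}\Big)\lesssim J\Big(\frac{Vn_j}{\varepsilon_j}+\frac{\varepsilon_jn_jT}A+\sqrt{\frac{Vn_jT}{\varepsilon_j}}\Big).$$

**Step 5: summation.** Combine Steps 3 and 4 with $\tau_j\le T$ and $\min\{\varepsilon_jT,Vn_j\}\le\sqrt{VT\varepsilon_jn_j}$. This gives
$$\frac{\varepsilon_j\mathbb E\tau_j}{J}\lesssim A+\min\{\varepsilon_jT,\varepsilon_jn_j\}+\mathbf 1\{\varepsilon_j<V\}\min\Big\{\varepsilon_jT,\ \sqrt{VT\varepsilon_jn_j}+\frac{\varepsilon_j^2n_jT}A\Big\}.$$
Here $n_j\lesssim(\varepsilon_j^{-p}+\rho^2\varepsilon_j^{-p-2})\ln T$, and we treat its two parts separately.

For the first part, $\min\{\varepsilon T,\varepsilon^{1-p}\}\le r_0(0)$ for $\varepsilon\le1$, and
$$\min\big\{\varepsilon T,\sqrt{VT\varepsilon^{1-p}}\big\}\le r_0(V)\qquad\text{for }\varepsilon\le\min\{1,V\}.\tag{8}$$
For $p\ge1$, these bounds follow by equating the two arguments of each minimum. For $p<1$, they follow because the second argument increases with $\varepsilon$. The remaining term of the first part is at most $D(V,A)$ by definition.

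For the second part, equating the arguments gives
$$\min\{\varepsilon T,\rho^2\varepsilon^{-p-1}\}\le T(\rho^2/T)^{\frac1{p+2}},\qquad\min\big\{\varepsilon T,\sqrt{VT\rho^2\varepsilon^{-p-1}}\big\}\le T(\rho^2V/T)^{\frac1{p+3}}.$$
Finally, if $\rho>0$, put $\varepsilon_*=(\rho^2/T)^{1/(p+2)}$. Since $\rho^2\varepsilon_*^{-p}T=(\varepsilon_*T)^2$ and $A\ge r(0)\ge\varepsilon_*T$, we have
$$\min\{\varepsilon T,\rho^2\varepsilon^{-p}T/A\}\le\varepsilon_*T\le r(0).$$

Thus $\varepsilon_j\mathbb E\tau_j\lesssim(\ln T)^2(A+r(V)+D(V,A))$ for every $j$. Substituting in (7) proves the theorem. ∎

### B.3 Proof of Corollary 6

For known $V$, choose $A=r(V)$. By (8), each $\varepsilon\le\min\{1,V\}$ satisfies either $\varepsilon T\le A$ or $\varepsilon^{2-p}T\le VT\varepsilon^{1-p}\le A^2$. Hence $D(V,A)\le A$. Theorems 1 and 5 give $\mathcal R^*(V)=\tilde\Theta(r(V))$.

Next we show that, for $A\ge r(0)$,
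$$D(V,A)\le r(V)\max\Big\{1,\frac{T}{A\,r(1)}\Big\}.\tag{9}$$
Fix $\varepsilon\le\min\{1,V\}$.

- Suppose $2-p\ge1/(p+1)$. On $(0,1]$, the function $r$ is a sum of nonnegative multiples of powers with exponents in $\{0,\frac1{p+3},\frac1{p+1},1-\frac p2\}$. All these exponents are at most $2-p$. Hence $r(V)\ge r(\varepsilon)\ge\varepsilon^{2-p}r(1)$, which gives the required bound.
- Suppose $2-p<1/(p+1)$, so that $p>1$. Write $\varepsilon=yT^{-1/p}$. If $y\le1$, then $\varepsilon T\le r(0)$. If $y>1$, then $A\ge T^{1-1/p}$ gives
$$\varepsilon^{2-p}T/A\le y^{2-p}T^{1-1/p}\le y^{\frac1{p+1}}T^{1-1/p}=T(\varepsilon/T)^{\frac1{p+1}}\le r(V).$$

Put $\kappa=1+\sqrt{T/(r(0)r(1))}$ and $A=\kappa r(0)$. Theorem 5 and (9) give $\mathcal R(\pi_A,V)=\tilde O(\kappa r(V))$ for all $V$. Thus $\mathcal P=\tilde O(\kappa)$.

Conversely, every algorithm has $A=\mathcal R(\pi,0)\gtrsim1$. Theorem 2 with $\varepsilon=V=1$ gives $\mathcal R(\pi,1)\gtrsim\min\{T,T/A\}\gtrsim T/A$. Hence $\mathcal P^2\gtrsim T/(\mathcal R^*(0)\mathcal R^*(1))$. Together with $\mathcal P\ge1$, this proves $\mathcal P=\tilde\Theta(\kappa)$.

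At $\rho=0$, the ratio $T/(r(0)r(1))$ has order $\sqrt T$ if $\nu\ge d$. If $\nu<d$, it has order
$$T^{\frac\nu d-\frac d{\nu+d}}=T^{\frac{\nu^2+\nu d-d^2}{d(\nu+d)}}.$$
This exponent is positive exactly when $\nu/d>(\sqrt5-1)/2$. ∎

## Appendix C: Proofs of Section 5

### C.1 Proof of Lemma 7

Extend $g$ to $\mathbb R^d$ with the same norm. The norm is invariant under translations and reflections. We may therefore assume $\mathcal S=\{0,\theta/n,\dots,\theta\}^d$ and bound $g$ on $[-1,1]^d$. Write $g=w\Phi$. By (5),
$$\max_{\mathcal S}|\Phi_n|\le w_0^{-1}\max_{\mathcal S}|g|+C^n\theta^{n+1}/\sqrt{n!}.\tag{10}$$

For a univariate polynomial $q$ of degree at most $n$ and $y\ge0$, Lagrange interpolation at the points $i/n$ gives
$$|q(y)|\le\max\{1,y\}^n\sum_{i=0}^n\frac{n^n\,|q(i/n)|}{i!\,(n-i)!}\le(2e\max\{1,y\})^n\max_i|q(i/n)|.\tag{11}$$
Applying (11) in each coordinate yields $\max_{[0,\theta]^d}|\Phi_n|\le(2e)^{nd}\max_{\mathcal S}|\Phi_n|$.

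Let $z$ be the center of $[0,\theta]^d$ and let $x\in[-1,1]^d$. The polynomial $q(y)=\Phi_n(z+y\theta(x-z)/4)$ has degree at most $n$. Its argument stays in $[0,\theta]^d$ for $y\in[0,1]$. Taking $y=4/\theta$ in (11) gives
$$|\Phi_n(x)|\le(8e/\theta)^n(2e)^{nd}\max_{\mathcal S}|\Phi_n|.$$
The lemma follows from this bound, (10), (5) and $|g|\le|\Phi|$. ∎

### C.2 Proof of Theorem 8

**Lemma 9.** *Consider the SE kernel and a noise sequence in $\mathcal E$. Run $\mathrm{PE}(\mathcal X_0)$ for $H'$ consecutive steps, during which the variation is at most $v$ and $\max_{\mathcal X_0}f_t-\min_{\mathcal X_0}f_t\le\Delta$. Then*
$$\sum_t\Big(\max_{\mathcal X_0}f_t-f_t(x_t)\Big)=\tilde O\big(\Delta+\rho\sqrt{H'}+vH'+H'/T\big).$$

*Proof.* Use the charging rule of Step 1 in B.2, now with $\Lambda=\tilde O(1)$. A stale level has $\varepsilon_j<v$, so a step charged to it costs $\tilde O(v)$. A step charged to $J+1$ costs $\tilde O(1/T)$.

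There are no audits or alarms. Hence $h+1=j$ holds on at most $\min\{H',2Jn_j\}$ steps, where $n_j=\tilde O(1+\rho^2\varepsilon_j^{-2})$. Each such step that is charged to $j$ costs at most $\min\{\Delta,48\Lambda\varepsilon_j\}$. Their total cost is
$$\tilde O\big(\Delta+\min\{\varepsilon_jH',\rho^2/\varepsilon_j\}\big)=\tilde O(\Delta+\rho\sqrt{H'}).$$
Summing over the $J$ levels proves the lemma. ∎

**The case $\rho>(V/T)^{1/4}$.** Restart $\mathrm{PE}(\overline{\mathcal X})$ every $H=\lceil(\rho T/V)^{2/3}\rceil$ steps. Then $\rho\sqrt H\ge1$. Lemma 9 with $\Delta=2$ gives expected regret $\tilde O(\rho T/\sqrt H+VH)=\tilde O(\rho^{2/3}V^{1/3}T^{2/3})$.

**The case $\rho\le(V/T)^{1/4}$.** Now $\eta=\max\{\rho,V/T\}$. The choice of $n$ gives $\theta^{n+2}\ge\eta$, that is, $\delta\theta^{-n}\le\theta$. By (1), $\theta\le\Gamma=e^{-(1+o(1))s}$. A probe has length $m=\tilde O(1)$, and $2m\le H\le T/2$ for large $T$.

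Since $\delta\ge\rho/\theta$, we have $\mathbb P(|\xi_t|>\delta)\le2e^{-1/(2\theta^2)}\le T^{-2}$ for large $T$. At an additive cost $O(1)$, we may thus fix a noise sequence in $\mathcal E$ with $|\xi_t|\le\delta$ for all $t$.

Let $v_i$ be the variation in interval $i$, including the increment that enters it. Then $\sum_iv_i\le V$. Let $B_i$ be the regret incurred by PE in interval $i$.

*Failed probes are rare.* A failure means that two observations of the same point differ by more than $3\delta$. The variation during that probe then exceeds $\delta$. Because the first interval has random length, each step belongs to a probe with probability at most $m/H$. The expected number of failures is therefore at most
$$\frac{mV}{H\delta}\le\frac{m\theta T}{H}.\tag{12}$$

*Passed probes are accurate.* Condition on the history before the repeat queries of a probe. Call a repeat step $t$ *consistent* if $\max_{\mathcal S}|f_t-Y|\le4\delta$. The set of consistent steps is now deterministic. If it is empty, each repeat query independently causes a failure with probability at least $1/|\mathcal S|$, so the probe passes with probability at most $T^{-2}$. Outside an event of probability $1/T$, which costs $O(1)$, every passed probe therefore has a consistent step $t$.

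For such a probe, the function $\hat f$ in Step 3 exists, because $f_t$ is a candidate. It satisfies $\max_{\mathcal S}|\hat f-f_t|\le8\delta$. Lemma 7 and $\delta\theta^{-n}\le\theta$ give $\|\hat f-f_t\|_\infty\le\Gamma$.

It follows that $\mathcal X_0$ contains a maximizer of $f_t$ over $\overline{\mathcal X}$, and that $f_t$ varies by at most $4\Gamma$ on $\mathcal X_0$. At every step $t'$ of interval $i$ we then have
$$\max_{\mathcal X}f_{t'}-\max_{\mathcal X_0}f_{t'}\le2v_i+1/T,\qquad\max_{\mathcal X_0}f_{t'}-\min_{\mathcal X_0}f_{t'}\le4\Gamma+2v_i.$$
Lemma 9 gives $B_i=\tilde O(\Gamma+\rho\sqrt H+v_iH+H/T)$. In the first interval and after a failed probe, the same bound holds with $\Gamma$ replaced by $1$. There are $O(T/H)$ intervals, so (12) yields
$$\mathbb E\sum_iB_i=\tilde O\big(1+\Gamma T/H+\rho T/\sqrt H+VH\big).\tag{13}$$

*Probes are cheap.* In interval $i$, the point $\bar x$ is drawn uniformly from at least $m$ queries whose regrets sum to $B_{i-1}$. Moving to a step of the probe changes its gap by at most $2(v_{i-1}+v_i)$. Moving from $\bar x$ to a point of $\mathcal S$ changes the gap by at most $\sqrt d\,\theta/\ell$. The conditional expected regret of the probe is thus at most
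$$B_{i-1}+2m(v_{i-1}+v_i)+m\sqrt d\,\theta/\ell.$$
Summing over $i$ shows that the right side of (13) also bounds $\mathbb ER_T$.

Finally, the choice of $H$ gives
$$\Gamma T/H\le\Gamma\sqrt{VT/\theta},\qquad\rho T/\sqrt H\le\rho^{2/3}V^{1/3}T^{2/3},\qquad VH\lesssim\sqrt{\theta VT}+\rho^{2/3}V^{1/3}T^{2/3}.$$
Both $\Gamma/\sqrt\theta$ and $\sqrt\theta$ equal $e^{-(1/2+o(1))s}$, and every fixed power of $\ln T$ is $e^{o(s)}$. Since $s/2=\frac14\sqrt{L\ln L}$, the theorem follows. ∎
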